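# EXACT CALIBRATION OF THE MULTI-DIMENSIONAL EFFECTIVE DOSE FOR SEVERAL OUTCOMES, USING RANDOMIZED DOSES AND REFERENCE TREATMENTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how to choose $q$ doses for a new subject so that $q$ outcomes occur with prescribed probabilities. The data are one observation on each of $n$ subjects, whose doses were drawn from a known density bounded below on the dose range. We construct a randomized rule that meets all the targets exactly, on average over the sample, in each of $m$ possibly overlapping subgroups. This holds for every sample size, covariate distribution and measurable response surface. Because the targets may be unattainable, the rule may fall back on reference treatments with known responses. If the dose range brackets the targets with a known margin, it does so with probability $O\{(m/n)\log^{q+2}(e+n/m)\}$, and this also bounds the bias when no reference treatments exist. Under a further crossing condition with a known lower bound on the slope, the mean squared error is $O\{(m/n)^{2/(q+2)}\}$ plus an approximation term. Under margin and leverage conditions, an information inequality shows that no exactly calibrated rule improves on this rate, even at a single surface. For one outcome, the lower bound persists when exactness is required only within the semiparametric logistic model.

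*Key words and phrases:* Conformal prediction, information inequality, multi-dimensional effective dose, semiparametric logistic regression, stochastic approximation, vector balancing.

## 1. Introduction

A dose-response model is often fitted in order to be inverted: the investigator has a response probability in mind and wants covariate values that produce it. Li, Zhang, Doksum and Nordheim (2010), extending Li, Nordheim, Zhang and Lehner (2008), studied this problem in the model

$$\operatorname{logit}P(Y=1\mid \mathbf X,S)=\mathbf X^T\boldsymbol\beta+\gamma(S).\tag{1.1}$$

The set of covariate values with a given response probability is the multi-dimensional effective dose. They proposed confidence regions for it as a way to design exposures with a specified risk. Their arguments are asymptotic and rely on (1.1), and the smoothing bias is dropped in practice. Their decompression example has four outcomes, modelled one at a time. We ask whether the design goal itself can be met exactly: in finite samples, without a model, and for several outcomes at once.

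We observe independent and identically distributed triples $(Z_i,U_i,Y_i)$, $i=1,\dots,n$. The covariate $Z_i$ lies in an arbitrary measurable space $\mathcal Z$, and includes any doses that are not being adjusted. Given $Z_i=z$, the dose $U_i\in\mathbb R^q$ has a known density $w(u\mid z)$, with $w\ge w_0>0$ on $[0,1]^q$. The outcome $Y_i$ lies in $[0,1]^q$, the main case being $q$ binary responses. Write

$$f(u,z)=E(Y_i\mid U_i=u,Z_i=z),$$

and let $p\in(0,1)^q$ be the target. The effective dose is the set $\{(u,z):f(u,z)=p\}$.

A *rule* uses the sample, the covariate $Z$ of an independent new subject, and auxiliary randomness. It does one of two things.

- It assigns a dose $\hat U$. We then put $\hat R=f(\hat U,Z)$.
- It *refers* the subject to a treatment with a known mean response $\hat v$ of its choice. We then put $\hat R=\hat v$.

The second option is unavoidable if the targets are to be met for every $f$, since $f$ might be a constant different from $p$. It plays the part of the infinite quantile in conformal prediction. Our rule needs only values $\hat v$ near $p$. These can be realized by randomizing among $q+1$ reference treatments whose responses surround $p$. For $q=1$, a null exposure and an overwhelming exposure are examples.

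Fix a measurable feature map $\phi:\mathcal Z\to\mathbb R^m$ with $E|\phi(Z)|<\infty$, and let $\mathcal G$ be the span of its coordinates. A rule is *calibrated* if

$$E\{g(Z)(\hat R-p)\}=0\qquad\text{for all }g\in\mathcal G.\tag{1.2}$$

The expectation is over the sample, the new subject and the randomization. If $\phi$ lists the indicators of $m$ subgroups, (1.2) says that every outcome has exactly its target probability in every subgroup. Calibration alone is easy to obtain by referring everyone, so we judge a rule by its risk

$$\mathcal R=E|\hat R-p|^2+P(\text{referral}).\tag{1.3}$$

We construct one rule that satisfies (1.2) for all $f$ and all covariate laws. Under the conditions of Section 2, it refers with probability of order $m/n$ up to logarithms, and its risk is of order $(m/n)^{2/(q+2)}$ plus an approximation term. No boundedness or eigenvalue condition is placed on $\phi$. Section 5 shows in what sense these orders are optimal.

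Kernel estimation of effective doses goes back at least to Müller and Schmitt (1988). Härdle and Nixdorf (1987) and Nazin, Polyak and Tsybakov (1989) adapted the recursion of Robbins and Monro (1951) to designs that the statistician does not steer. These methods give rates of convergence, with a bias controlled through smoothness. For estimating a regression function at a point, some bias is in fact necessary at the minimax rate (Derumigny and Schmidt-Hieber (2023)).

The closest finite-sample results come from conformal prediction (Vovk, Gammerman and Shafer (2005)). Gibbs, Cherian and Candès (2025) obtained exact coverage against a linear class $\mathcal G$, and (1.2) follows their formulation. Angelopoulos et al. (2024) and Aldirawi and Guo (2026) bound general monotone risks, marginally and within groups. In those settings each subject's loss is known at every threshold, whereas here each subject is seen at one dose. Prinster et al. (2026) calibrate a policy from logged actions, but seek an upper bound on risk. Soloff, Xiang and Fithian (2024) proved an exact identity for the local false discovery rate at a data-chosen scalar threshold. We know of no earlier result giving (1.2) for several outcomes, or for overlapping groups, from one dose per subject.

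With several doses there is no ordering on which to base a threshold. We instead pass each subject's estimated calibration error to the subjects not yet treated, in a way that preserves all $mq$ constraints. The construction borrows from several sources.

- Moving within linear constraints, and freezing coordinates that grow too large, is the idea of the cube method (Deville and Tillé (2004)) and the Gram–Schmidt walk (Bansal et al. (2018)).
- Steering against accumulated error is due to Blackwell (1956), and the hyperbolic cosine potential to Spencer (1977).
- Gibbs and Candès (2021) and Gupta et al. (2022) use such feedback for approximate online calibration.

Section 2 gives the conditions and a preliminary estimator. The rule is defined in Section 3 and analysed in Section 4. Lower bounds follow in Section 5. Section 6 returns to model (1.1), and Section 7 discusses limitations. All proofs are in the Appendix.

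## 2. Kernel Estimation of the Effective Dose

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm. The procedure has two tuning constants: a gain $\lambda>0$, and a margin $\rho\in(0,1/4)$ with $p+[-\rho,\rho]^q\subset[0,1]^q$. Put

$$Q=[\rho,1-\rho]^q,\qquad \epsilon_r=(m/r)^{2/(q+2)},\qquad h_r=\rho\,\epsilon_r^{1/2}.$$

Note that $(m/r)h_r^{-q}=\rho^{-q}\epsilon_r$.

The following conditions are used to bound the risk. Neither is needed for calibration. Both are required for all $z$ and all $u\in[0,1]^q$.

**(C1) Bracketing.** For each $j$, $f_j(u,z)\le p_j-\rho$ when $u_j\le2\rho$, and $f_j(u,z)\ge p_j+\rho$ when $u_j\ge1-2\rho$.

**(C2) Crossing.** There are a measurable $\theta^*:\mathcal Z\to[0,1]^q$ and constants $0<a\le b$ such that

$$\langle f(u,z)-p,\,u-\theta^*(z)\rangle\ge a|u-\theta^*(z)|^2,\qquad |f(u,z)-p|\le b|u-\theta^*(z)|.$$

Under (C2), the effective dose within the cube is the graph of $\theta^*$. The surface $f$ need not be continuous, or be a gradient in $u$. The letter $K$ denotes constants that depend only on $q,\rho,w_0,\lambda$, and also on $a,b$ when (C2) is assumed.

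For $x\in Q$ and $0<h\le\rho$, call $x+[-h,h]^q$ a *window*, and define

$$W_i(x,h)=\frac{1\{|U_i-x|_\infty\le h\}}{(2h)^q\,w(U_i\mid Z_i)}\,(Y_i-p).\tag{2.1}$$

Its conditional mean given $Z_i$, denoted $\mu_i(x,h)$, is the average of $f(\cdot,Z_i)-p$ over the window. Moreover,

$$|W_i(x,h)|_\infty\le\frac1{w_0(2h)^q},\qquad E\{|W_i(x,h)|_\infty^2\mid Z_i\}\le\frac1{w_0(2h)^q}.\tag{2.2}$$

Let $n_0=\lfloor n/2\rfloor$ and $N=n+1-n_0$. Insert the new subject into the sample at a position $I$ drawn uniformly from $\{n_0+1,\dots,n+1\}$, and renumber the subjects $1,\dots,n+1$. All the vectors $\phi_s=\phi(Z_s)$ are known. We call $(U_s,Y_s)$ the *record* of subject $s$. For the analysis, the new subject is given a fictitious record from the same conditional law. The rule never reads it.

Fix a measurable initial guess $\theta_0:\mathcal Z\to Q$, such as a constant or a fit from independent data. Let

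$$\mathcal H=\{\theta_0+B\phi:B\in\mathbb R^{q\times m}\},\qquad \mathcal A=\inf\{E|\theta(Z)-\theta^*(Z)|^2:\theta\in\mathcal H,\ \theta(\mathcal Z)\subset Q\}.$$

Let $\mathcal C_t$ be the closed convex set of arrays $(\theta(Z_s))_{s\ge t}$, $\theta\in\mathcal H$, whose entries all lie in $Q$. The *hat matrix* of a family of vectors is the orthogonal projector onto the column space of the matrix having those vectors as rows.

The preliminary estimator starts from $x_s=\theta_0(Z_s)$. For $t=1,\dots,n_0$, it proceeds as follows.

1. Let $H$ be the hat matrix of $(\phi_s)_{s\ge t}$, and let $\eta_t=\lambda(n+2-t)/(t+m)$.
2. Compute $W=W_t(x_t,h_{t+m})$, and replace $x_s$ by $x_s-\eta_tH_{st}W$ for all $s\ge t$.
3. Project the array onto $\mathcal C_t$, and delete entry $t$.

Denote the $N$ remaining entries by $\hat\theta_s$, $s>n_0$.

**Theorem 2.1.** *Assume (C2), $\lambda\ge4/a$, $n\ge2$ and $m\le n$. Then*

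$$\frac1N\sum_{s>n_0}E|\hat\theta_s-\theta^*(Z_s)|^2\le K(\mathcal A+\epsilon_n).$$

## 3. Exact Calibration

### 3.1. Sharing an error among subjects

An error incurred at $\phi_t$ can be transferred to other subjects by writing $\phi_t$ as a linear combination of their features. The next lemma does this without placing much load on anyone. It is related to the reweighting of leverage scores by Cohen et al. (2015).

**Lemma 3.1.** *Let $(\phi_s)_{s\in A}$ be any $r\ge8m$ vectors in $\mathbb R^m$. There are a set $T\subset A$ with $|T|\ge r/2$ and coefficients $c_{ts}$, $t\in T$, $s\in A$, with $c_{tt}=0$, such that*

$$\phi_t=\sum_{s\in A}c_{ts}\phi_s,\qquad |c_{ts}|\le\frac{16m}r,\qquad \sum_{t\in T}c_{ts}^2\le\frac{32m}r\quad\text{for every }s.\tag{3.1}$$

The proof gives explicit formulas for $T$ and $c_{ts}$, and we use those.

### 3.2. The rule

Set

$$L=\log(e+n/m),\qquad \kappa=\frac{4L}\rho,\qquad K_0=\frac{32}{w_0(2\rho)^q},\qquad \psi(d)=\frac1{\kappa^2}\sum_{j=1}^q\{\cosh(\kappa d_j)-1\}.$$

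Each subject $s>n_0$ carries an *offset* $d_s\in\mathbb R^q$, initially zero. It is the amount by which that subject's response would have to fall below $p$ to repay earlier errors. The waiting set is initially $A=\{n_0+1,\dots,n+1\}$. Repeat the following steps while $r=|A|$ is positive and $K_0\kappa^2\epsilon_r\le1$. This condition implies $r\ge8m$.

1. Apply Lemma 3.1 to $A$, and draw $t$ uniformly from $T$.
2. Put $\xi=\sum_{s\in A}c_{ts}\nabla\psi(d_s)$, and let $x$ be the projection of $\hat\theta_t-\lambda\xi$ onto $Q$. Assign subject $t$ a dose drawn uniformly from $x+[-h_r,h_r]^q$.
3. Read the record of subject $t$, and compute $W_t=W_t(x,h_r)$.
4. Remove $t$ from $A$. For each $s\in A$, replace $d_s$ by $d_s+c_{ts}(W_t+d_t)$.
5. Remove from $A$ each $s$ with $|d_s|_\infty>\rho/2$, and refer it with response $p-d_s$.

When the loop ends, refer every remaining subject $s$ with response $p-d_s$.

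The rule runs this procedure until subject $I$ is dosed or referred, and reports that assignment. Since Step 2 precedes Step 3, the record of subject $I$ is never needed. The assignments to the other subjects are only bookkeeping, and no further experiment is performed.

**Theorem 3.2.** *For every $n$, every covariate law with $E|\phi(Z)|<\infty$, and every conditional law of $Y$ on $[0,1]^q$, the rule satisfies (1.2). Every referral has $|\hat v-p|_\infty\le\rho$.*

## 4. Referral Probability and Accuracy

Bracketing alone makes referrals rare. Away from the faces of the cube, $f$ may be any measurable function.

**Theorem 4.1.** *Assume (C1) and $m\le n$. Then*

$$P(\text{referral})\le K\,\frac mn\log^{q+2}\Big(e+\frac nm\Big).$$

If no reference treatments exist, one can give an arbitrary dose in place of each referral. This changes each coordinate of $\hat R$ by at most one, and only on the referral event. Theorems 3.2 and 4.1 therefore give the following.

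**Corollary 4.2.** *Assume (C1) and $m\le n$. The modified rule always assigns a dose, and for every bounded $g\in\mathcal G$,*

$$\big|E[g(Z)\{f(\hat U,Z)-p\}]\big|_\infty\le K\sup|g|\;\frac mn\log^{q+2}\Big(e+\frac nm\Big).$$

The next theorem shows that the same rule stays close to the effective dose.

**Theorem 4.3.** *Assume (C1), (C2), $\lambda\ge4/a$, $n\ge2$ and $m\le n$. Then*

$$\mathcal R\le K\Big\{\mathcal A+\Big(\frac mn\Big)^{2/(q+2)}\Big\}.$$

*The same bound holds for the modified rule of Corollary 4.2.*

None of these constants depends on $\phi$ or on the law of $Z$. The exponent depends on the number of outcomes and not on the dimension of $Z$.

## 5. Lower Bounds

In this section the outcomes are binary. Fix the law of $(Z_i,U_i)$, which the rule may know. Suppose that $1\in\mathcal G$ and that $\Sigma=E\phi(Z)\phi(Z)^T$ is finite and nonsingular. The *leverage* is $\ell(z)=\phi(z)^T\Sigma^{-1}\phi(z)$. It satisfies $\ell\ge1$ and $E\ell(Z)=m$. Write $v=f_1(1-f_1)$.

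**Theorem 5.1.** *Suppose a rule is calibrated for every conditional law of $Y$. At any one such law, for every function $k$ with $|k|\le Cv$ for some $C$,*

$$\big[E\{k(\hat U,Z);\text{ a dose is assigned}\}\big]^2\le n\,\mathcal R\;E\,\frac{k(U_1,Z_1)^2}{\ell(Z_1)\,v(U_1,Z_1)},\tag{5.1}$$

*where $0/0=0$. If that law satisfies the margin condition*

$$P\{|f(U_1,Z_1)-p|\le t\mid Z_1\}\le Mt^q\qquad\text{for all }t>0,\tag{5.2}$$

*then, for some $c=c(p,q,M)>0$,*

$$\mathcal R\ge c\,E\big[\min\{1,\ell(Z)/n\}^{2/(q+2)}\big].\tag{5.3}$$

*If also $E\ell(Z)^2\le C'm^2$ and $m\le n$, then $\mathcal R\ge c'(m/n)^{2/(q+2)}$ with $c'=c'(p,q,M,C')>0$.*

Condition (5.2) follows from (C2) when $w$ is bounded and supported on the cube. The bound holds at each individual surface, even for a rule built with that surface in mind. When the conditions of Theorems 4.3 and 5.1 all hold and $\mathcal A=O(\epsilon_n)$, the best risk of an exactly calibrated rule is thus of order $(m/n)^{2/(q+2)}$.

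Two further bounds already hold for disjoint groups.

**Proposition 5.2.** *Let $\mathcal Z=\{1,\dots,m\}$, let $\phi$ list the group indicators, and let $U_i$ be uniform on the cube. Assume $n\ge2$ and $m\le n$.*

*(i) Suppose a rule is calibrated for all covariate laws and all conditional laws of $Y$. If $P(Z=j)=1/n$ for $j<m$, then at every $f$ it refers with probability at least $(m-1)/(4n)$.*

*(ii) Let the groups be equally likely and let $p=(1/2,\dots,1/2)$. For every rule, calibrated or not, there is a law satisfying (C1) and (C2) with $(\rho,a,b)=(1/8,1/4,3/4)$ at which $\mathcal R\ge c_q(m/n)^{2/(q+2)}$, where $c_q>0$.*

By (i), Theorem 4.1 is sharp for $m\ge2$ apart from the logarithm. In (ii) we have $\mathcal A=0$. Over that class, exact calibration therefore costs nothing in the minimax rate.

## 6. Application to Semiparametric Logistic Regression

In model (1.1), let $U=X_1$ be the randomized dose, and let $Z$ collect $S$ and the other coordinates of $\mathbf X$. Then

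$$\theta^*(z)=\Big\{\operatorname{logit}p-\sum_{j\ge2}\beta_jx_j-\gamma(s)\Big\}\Big/\beta_1$$

is the conditional effective dose of Li et al. (2010). With $\Lambda$ the logistic function,

$$f(u,z)=\Lambda[\operatorname{logit}p+\beta_1\{u-\theta^*(z)\}].$$

Suppose that $\beta_1>0$ and that $\theta^*$ stays in a compact subset of $(0,1)$. Then $\partial f/\partial u$ is bounded above and away from zero on $[0,1]$. So (C2) holds, and (C1) holds for small $\rho$.

Now take $\phi$ fixed, and let $\theta_0$ be a fit from independent data with mean integrated squared error $O(n^{-2/3})$. For $\lambda\ge4/a$, Theorem 4.3 gives $\mathcal R=O(n^{-2/3})$. The calibration (1.2) holds whatever bandwidth was used in the fit, and it continues to hold if (1.1) is false.

One might hope for a faster rate by requiring exactness only when (1.1) is true. The next theorem rules this out, even when the slope is known.

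**Theorem 6.1.** *Let $q=1$, let $Y$ be binary, and let $Z$ have a density on $[0,1]$. Suppose that all observed and assigned doses lie in $[0,1]$. Fix the law of $(Z_i,U_i)$ and a number $\beta\ne0$. If a rule is calibrated at $f(u,z)=\Lambda\{\beta u+\gamma(z)\}$ for every polynomial $\gamma$, then it is calibrated at every Borel function $f:[0,1]^2\to[0,1]$.*

Theorem 5.1 therefore applies to such a rule. If $w$ is bounded and $\phi$ is fixed as in Section 5, its risk is at least of order $n^{-2/3}$ at every member of the model, however smooth $\gamma$ is.

## 7. Discussion

As in conformal prediction, (1.2) is an average over samples. It is not a confidence statement for the realized sample, and the size of the realized error is what Theorem 4.3 controls.

The dose density must be known, so the results concern designed experiments. Exact equality needs reference treatments, and Corollary 4.2 is what we prove without them. The constants were chosen to make the proofs short, and they are large. A practical version would need better tuning and a cheaper substitute for the average over subsets in Lemma 3.1.

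We leave three questions open: whether the logarithm in Theorem 4.1 can be removed, whether the gain can adapt to an unknown slope $a$, and whether Theorem 6.1 has an analogue for several outcomes with constant coefficients.

## Appendix

We first record a consequence of (C2). For $x\in Q$, $h\le\rho$ and $\theta\in\mathbb R^q$, with $\theta^*=\theta^*(Z_i)$,

$$\langle\theta-x,\mu_i(x,h)\rangle\le-\frac a2|x-\theta^*|^2+K(|\theta-\theta^*|^2+h^2).\tag{A.1}$$

To see this, take $u$ in the window and write $\theta-x=(\theta-\theta^*)+(u-x)-(u-\theta^*)$. Then

$$\begin{aligned}\langle\theta-x,f(u,Z_i)-p\rangle&\le b(|\theta-\theta^*|+\sqrt q\,h)|u-\theta^*|-a|u-\theta^*|^2\\&\le\frac{b^2}{2a}(|\theta-\theta^*|+\sqrt q\,h)^2-\frac a2|u-\theta^*|^2.\end{aligned}$$

Averaging over $u$ and applying Jensen's inequality gives (A.1).

**Proof of Theorem 2.1.** Fix $\theta\in\mathcal H$ with values in $Q$, and let $\mathcal A_\theta=E|\theta(Z)-\theta^*(Z)|^2$. At the start of step $t$, put

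$$\Psi_t=\sum_{s\ge t}|x_s-\theta(Z_s)|^2,\qquad r=n+2-t,\qquad j=t+m.$$

Each coordinate of the array $(x_s-\theta(Z_s))_{s\ge t}$ lies in the range of $H$. Hence $\sum_sH_{st}\{x_s-\theta(Z_s)\}=x_t-\theta(Z_t)$. Also $\sum_sH_{st}^2=H_{tt}$. The array $(\theta(Z_s))_{s\ge t}$ belongs to $\mathcal C_t$, so neither the projection nor the deletion increases the distance to it. Thus

$$\Psi_{t+1}\le\Psi_t+2\eta_t\langle\theta(Z_t)-x_t,W\rangle+\eta_t^2H_{tt}|W|^2.$$

The earlier steps treat the subjects $s\ge t$ symmetrically, so the pairs $(Z_s,x_s)$, $s\ge t$, are exchangeable. It follows that

$$E|x_t-\theta(Z_t)|^2=\frac{E\Psi_t}r,\qquad EH_{tt}\le\frac mr.$$

Condition on all covariates and the earlier records, and apply (2.2) and (A.1). Use also

$$|x_t-\theta^*(Z_t)|^2\ge\tfrac12|x_t-\theta(Z_t)|^2-|\theta(Z_t)-\theta^*(Z_t)|^2.$$

Since $\eta_t=\lambda r/j$ and $a\lambda\ge4$, we obtain

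$$E\Psi_{t+1}\le\Big(1-\frac2j\Big)E\Psi_t+\frac{Kn}j(\mathcal A_\theta+\epsilon_j).$$

Multiply by $j(j-1)$ and sum over $t\le n_0$. The terms in $\Psi$ telescope. We have $\Psi_1\le q(n+1)$, and $j\epsilon_j$ increases with $j$. With $J=n_0+m$, this gives

$$J(J-1)E\Psi_{n_0+1}\le m^2q(n+1)+KnJ^2(\mathcal A_\theta+\epsilon_J).$$

Here $J\ge\max(2,n/2)$ and $(m/J)^2\le\epsilon_J$. Therefore $E\Psi_{n_0+1}\le Kn(\mathcal A_\theta+\epsilon_n)$. The theorem follows from the triangle inequality and $N\ge n/2$, on taking the infimum over $\theta$. ∎

**Proof of Lemma 3.1.** Let $B$ be a uniformly random subset of $A$ of size $8m$, and put $\alpha=8m/r$. Let $H^B$ be the hat matrix of $(\phi_s)_{s\in B}$. Call $t$ *good* if $t\in B$ and $H^B_{tt}\le1/2$. The trace of $H^B$ is at most $m$, so at most $2m$ members of $B$ fail to be good.

For good $t$ and $s\in B\setminus\{t\}$, put $c^B_{ts}=H^B_{ts}/(1-H^B_{tt})$. In all other cases put $c^B_{ts}=0$. For $t\in B$ we have $\phi_t=\sum_sH^B_{ts}\phi_s$. Hence $\phi_t=\sum_sc^B_{ts}\phi_s$ whenever $t$ is good.

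Since $H^B$ is an orthogonal projector, $\sum_{s\ne t}(H^B_{ts})^2=H^B_{tt}(1-H^B_{tt})\le1/4$. Applying this to row $t$, and then to column $s$, gives

$$|c^B_{ts}|\le1\{s,t\in B\},\qquad\sum_t(c^B_{ts})^2\le1\{s\in B\}.\tag{A.2}$$

Let $\pi_t=P(t\text{ is good})\le\alpha$. Then $\sum_t(\alpha-\pi_t)\le2m=\alpha r/4$. So $T=\{t:\pi_t\ge\alpha/2\}$ has at least $r/2$ members. For $t\in T$, define $c_{ts}=Ec^B_{ts}/\pi_t$. The linear identity in (3.1) follows by averaging over $B$.

For $s\ne t$ we have $P(s,t\in B)\le\alpha^2$, so $|c_{ts}|\le2\alpha$. The Cauchy–Schwarz inequality gives

$$c_{ts}^2\le\frac{\alpha^2E(c^B_{ts})^2}{\pi_t^2}\le4E(c^B_{ts})^2.$$

Summing over $t\in T$ and using (A.2), we get $\sum_tc_{ts}^2\le4\alpha$. ∎

**Proof of Theorem 3.2.** A waiting subject has $|d_t|_\infty\le\rho/2$ at the start of each pass through the loop. By (2.2) and (3.1), every increment in Step 4 satisfies

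$$|c_{ts}(W_t+d_t)|_\infty\le\frac{16m}r\cdot\frac2{w_0(2h_r)^q}=K_0\epsilon_r\le\frac1{\kappa^2}\le\frac1\kappa\le\frac\rho4.\tag{A.3}$$

Hence $|d_s|_\infty\le\rho$ at every referral.

Now use the fictitious record to run the procedure to completion. Let $R_s$ be the mean response at the assignment of subject $s$. The $n+1$ triples are independent and identically distributed, and they are independent of $I$. The completed run does not use $I$, and its assignment to subject $I$ is the output of the rule. So, for any integrable function $F$,

$$E\,F(Z,\text{output})=\frac1N\sum_{s>n_0}E\,F(Z_s,\text{assignment of }s).\tag{A.4}$$

After each pass, with sums over subjects beyond $n_0$,

$$\sum_{t\text{ dosed}}\phi_tW_t^T=\sum_{s\text{ not dosed}}\phi_sd_s^T.\tag{A.5}$$

Indeed, both sides start at zero. A pass adds $\phi_tW_t^T$ to the left side. It changes the right side by

$$-\phi_td_t^T+\sum_sc_{ts}\phi_s(W_t+d_t)^T=\phi_tW_t^T.$$

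At the end, every subject not dosed has been referred, with $R_s-p=-d_s$.

Condition on all covariates and on the first $n_0$ records. The remaining records are then independent. The choice of $t$ and of its window uses only auxiliary randomness and records already read. Given these, the record of $t$ still has its original conditional law. Thus $W_t$ has conditional mean $\mu_t(x,h_r)$, which is also the conditional mean of $R_t-p$.

Taking conditional expectations in the final form of (A.5) shows that $\sum_{s>n_0}\phi_s(R_s-p)^T$ has conditional mean zero. This sum is integrable, so (A.4) gives (1.2). ∎

**Proof of Theorem 4.1.** We work with the completed run. Let $\Phi_l$ be the sum of $\psi(d_s)$, after pass $l$, over all subjects $s>n_0$ not yet dosed. Referred subjects are included, with their final offsets. Thus $\Phi_0=0$. Let $\mathcal F_l$ be the information available after pass $l$, including all covariates and the first $n_0$ records.

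Consider pass $l$, and write $\Delta=W_t+d_t$. If $|y|_\infty\le1/\kappa$, Taylor's formula gives

$$\psi(d+y)\le\psi(d)+\langle\nabla\psi(d),y\rangle+2|y|_\infty^2\{q+\kappa^2\psi(d)\}.$$

By (A.3), therefore,

$$\Phi_l-\Phi_{l-1}\le-\psi(d_t)+\langle\xi,\Delta\rangle+2|\Delta|_\infty^2\sum_{s\in A}c_{ts}^2\{q+\kappa^2\psi(d_s)\}.\tag{A.6}$$

*The quadratic term.* Given $\mathcal F_{l-1}$ and $t$, (2.2) bounds the mean of $|\Delta|_\infty^2$ by $Kh_r^{-q}$. By (3.1), the average of $c_{ts}^2$ over $t\in T$ is at most $64m/r^2$ for every $s$. So the last term of (A.6) has mean, given $\mathcal F_{l-1}$, at most

$$K\epsilon_r\Big(1+\frac{\kappa^2\Phi_{l-1}}r\Big).$$

*The linear term.* Given $\mathcal F_{l-1}$ and $t$, the mean of $\Delta$ is $\mu+d_t$, where $\mu=\mu_t(x,h_r)$. Put $\nu=\hat\theta_t-\lambda\xi-x$.

If $\nu_j>0$, then $x_j=1-\rho$, and the window lies in $\{u_j\ge1-2\rho\}$. By (C1), $\mu_j\ge\rho$, so the $j$th coordinate of $\mu+d_t$ is positive. In the same way, that coordinate is negative if $\nu_j<0$. Hence $\langle\nu,\mu+d_t\rangle\ge0$.

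Since $\psi(d)\ge|d|^2/2$, it follows that

$$\begin{aligned}\langle\xi,\mu+d_t\rangle-\psi(d_t)&\le\frac1\lambda\langle\hat\theta_t-x,\mu+d_t\rangle-\frac{|d_t|^2}2\\&\le\frac1\lambda\langle\hat\theta_t-x,\mu\rangle+\frac{|\hat\theta_t-x|^2}{2\lambda^2}=:\Gamma_l.\end{aligned}\tag{A.7}$$

*Summation.* Write $r_l$ for the value of $r$ at pass $l$. For a fixed constant $K_1$, we have shown that

$$E(\Phi_l\mid\mathcal F_{l-1})\le\Big(1+\frac{K_1\kappa^2\epsilon_{r_l}}{r_l}\Big)\Phi_{l-1}+K_1\epsilon_{r_l}+E(\Gamma_l\mid\mathcal F_{l-1}).$$

Let $r_*$ be the least positive integer with $K_0\kappa^2\epsilon_{r_*}\le1$. The $r_l$ are distinct integers in $[r_*,N]$, so

$$\sum_l\frac{\kappa^2\epsilon_{r_l}}{r_l}\le K\kappa^2\epsilon_{r_*}\le K,\qquad\sum_l\epsilon_{r_l}\le3N\epsilon_N\le KN\epsilon_n.$$

Define $D_l=\prod_{i\le l}(1+K_1\kappa^2\epsilon_{r_i}/r_i)^{-1}$. Then $1/K\le D_l\le1$. Both $D_l$ and the event that pass $l$ takes place are $\mathcal F_{l-1}$-measurable. Multiply the recursion by $D_l$ and sum over the at most $N$ passes. With $\Phi$ denoting the final potential, this gives

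$$\frac1K E\Phi\le KN\epsilon_n+E\sum_lD_l\Gamma_l.\tag{A.8}$$

The points $\hat\theta_t$ and $x$ lie in the cube and $|\mu|_\infty\le1$, so $\Gamma_l\le K$. Also $\epsilon_n\le1$. Therefore $E\Phi\le KN$.

Each subject referred in Step 5 contributes to $\Phi$ at least

$$\frac{\cosh(2L)-1}{\kappa^2}=\frac{\rho^2}8\Big(\frac{\sinh L}L\Big)^2\ge\frac{\rho^2}{32}e^L\ge\frac{\rho^2n}{32m}.$$

Here we used $\sinh L/L\ge\cosh(L/2)$. The expected number of such subjects is thus at most $Km$. The number still waiting when the loop ends is less than $m(K_0\kappa^2)^{(q+2)/2}\le KmL^{q+2}$. Now apply (A.4). ∎

**Proof of Theorem 4.3.** Apply (A.1) to (A.7), with $\theta^*=\theta^*(Z_t)$. Using $|\hat\theta_t-x|^2\le2|\hat\theta_t-\theta^*|^2+2|x-\theta^*|^2$ and $1/\lambda\le a/4$, we get

$$\Gamma_l\le-\frac a{4\lambda}|x-\theta^*(Z_t)|^2+K\{|\hat\theta_t-\theta^*(Z_t)|^2+\epsilon_{r_l}\}.$$

Substitute this in (A.8). Each subject is dosed at most once, $\Phi\ge0$, and $1/K\le D_l\le1$. With $x$ and $t$ denoting the centre and subject of pass $l$, Theorem 2.1 then gives

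$$E\sum_l|x-\theta^*(Z_t)|^2\le KN(\mathcal A+\epsilon_n).$$

By (C2), a dosed subject has

$$|R_t-p|^2\le2b^2\{|x-\theta^*(Z_t)|^2+qh_{r_l}^2\}.$$

By (A.4), the dosed subjects therefore contribute at most $K(\mathcal A+\epsilon_n)$ to the risk.

Under either version of the rule, the referral event contributes at most $(q+1)K(m/n)L^{q+2}$. This is at most $K\epsilon_n$, because $y^{q/(q+2)}\log^{q+2}(e+1/y)$ is bounded on $(0,1]$. ∎

**Proof of Theorem 5.1.** Let $g_1=1,g_2,\dots,g_m$ be an orthonormal basis of $\mathcal G$, so that $\ell=\sum_lg_l^2$. The functions $k_l=g_lk/(\ell v)$ are bounded.

For small $|\delta|$, multiply the conditional probability of each $y\in\{0,1\}^q$ by $1+\delta k_l(u,z)\{y_1-f_1(u,z)\}$. The result is a conditional law, under which $f_1$ becomes $f_1+\delta k_lv$. The first coordinate of (1.2) with $g=g_l$ is a polynomial in $\delta$ that vanishes identically. Its linear coefficient gives

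$$E\{g_l(Z)(k_lv)(\hat U,Z);\text{ dosed}\}=-E(e_lS_l),\tag{A.9}$$

where

$$e_l=E\{g_l(Z)(\hat R_1-p_1)\mid\text{sample}\},\qquad S_l=\sum_{i=1}^nk_l(U_i,Z_i)\{Y_{i1}-f_1(U_i,Z_i)\}.$$

Here $\hat R_1$ is the first coordinate of $\hat R$. The left sides of (A.9) sum to $E\{k(\hat U,Z);\text{ dosed}\}$. Since $Z$ is independent of the sample, Bessel's inequality gives $E\sum_le_l^2\le\mathcal R$. Also $E\sum_lS_l^2=nE\{k^2/(\ell v)\}$. The Cauchy–Schwarz inequality now proves (5.1).

For (5.3), put

$$\tau=\tfrac12\min(p_1,1-p_1),\qquad t(z)=\tau\min\{1,\ell(z)/n\}^{1/(q+2)},\qquad G=Et(Z)^2.$$

Take $k(u,z)=t(z)^2\,1\{|f(u,z)-p|\le t(z)\}$. Where $k\ne0$ we have $v\ge\tau^2$. Using (5.2) and $nt^{q+2}/\ell\le\tau^{q+2}$, we find

$$nE\frac{k^2}{\ell v}\le\frac M{\tau^2}E\frac{n\,t(Z)^{q+4}}{\ell(Z)}\le M\tau^qG.$$

If a dose is assigned, then $t(Z)^2\le k(\hat U,Z)+|\hat R-p|^2$. On referral, $t(Z)^2\le1$. Hence (5.1) gives

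$$G\le\mathcal R+(M\tau^q\mathcal RG)^{1/2}.$$

One of the two terms on the right is at least $G/2$. So $\mathcal R\ge G\min\{1/2,\,1/(4M\tau^q)\}$, which is (5.3). The last claim follows from the Paley–Zygmund bound $P\{\ell(Z)\ge m/2\}\ge1/(4C')$. ∎

**Proof of Proposition 5.2.** (i) Fix $j<m$. Let $E_j$ be the event that the new subject is in group $j$ and no sampled subject is. Vary $\pi=P(Z=j)$ while keeping the relative probabilities of the other groups fixed. Divide (1.2) for group $j$ by $\pi$, and let $\pi\to0$. This gives $E(\hat R\mid E_j)=p$.

Given $E_j$, the law of the rule's output depends neither on $\pi$ nor on the outcome law in group $j$. Setting $f(\cdot,j)$ equal to two different constants shows that $P(\text{dosed}\mid E_j)=0$. The events $E_j$ are disjoint, and at the stated covariate law each has probability $n^{-1}(1-1/n)^n\ge1/(4n)$.

(ii) For $0<\delta\le1/12$, let $\chi(s)=\min\{\delta,(3\delta-s)_+/2\}$. With $\mathbf e$ the first coordinate vector, define

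$$f^\pm(u)=p+\tfrac12\{u-p\mp\chi(|u-p|)\mathbf e\}.$$

The function $\chi$ has Lipschitz constant $1/2$, so (C2) holds with $\theta^*=p\pm\delta\mathbf e$, $a=1/4$ and $b=3/4$. It vanishes on $[1/4,\infty)$, so (C1) holds with $\rho=1/8$. For every dose $u$ in the cube,

$$|f^+(u)-p|^2+|f^-(u)-p|^2\ge\delta^2/8.$$

Set $f^\pm=0$ outside the cube, so that this holds for all doses. A referral costs at least one under either sign.

Give each group an independent fair sign, and let the outcomes be conditionally independent. The surfaces $f^+$ and $f^-$ differ by at most $\delta$, and only on a ball of radius $3\delta$, where their coordinates lie in $[1/3,2/3]$. Changing one sign therefore changes the law of the sample by a Kullback–Leibler divergence of at most $C_q(n/m)\delta^{q+2}$.

Take $\delta$ to be a small multiple of $(m/n)^{1/(q+2)}$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Given the new subject's group and the other signs, the risk averaged over that group's sign is at least $\delta^2/32$. So some choice of signs has risk at least $\delta^2/32$. ∎

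**Proof of Theorem 6.1.** Fix $g\in\mathcal G$, and let $\mathcal T(f)$ be the left side of (1.2). It is the integral of

$$g(Z)(\hat R-p)\prod_{i=1}^nf(U_i,Z_i)^{y_i}\{1-f(U_i,Z_i)\}^{1-y_i}\tag{A.10}$$

over the covariates, the doses, $y\in\{0,1\}^n$ and the rule's output. The integrating measure is finite and does not depend on $f$. This formula defines $\mathcal T(f)$ for every bounded real Borel function $f$, and $\mathcal T$ is continuous under bounded pointwise convergence.

A step function is a bounded almost-everywhere limit of polynomials. By dominated convergence, $\mathcal T$ therefore vanishes at $\Lambda\{\beta u+\gamma(z)\}$ for every step function $\gamma$.

Next let $c_0,\dots,c_J$ be real numbers, and let $\omega_0,\dots,\omega_J$ be nonnegative step functions with sum one. Take a fine interval partition on whose cells the $\omega_j$ are constant. Independently on each cell, set $\gamma=c_j$ with probability $\omega_j$.

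Each of the $n+1$ factors in (A.10) is affine in $f$ at a single covariate value. So when the $n+1$ covariates fall in distinct cells, averaging (A.10) over $\gamma$ replaces $f$ by

$$f_\omega(u,z)=\sum_{j=0}^J\omega_j(z)\Lambda(\beta u+c_j).$$

The covariates are almost surely distinct. Letting the mesh tend to zero gives $\mathcal T(f_\omega)=0$.

For fixed steps, $\mathcal T(f_\omega)$ is a polynomial in the values of the $\omega_j$. It vanishes on a product of simplices, and hence for all real weights with sum one. Letting $c_0\to-\infty$ removes the constraint on $\omega_1,\dots,\omega_J$.

The functions $u\mapsto\Lambda(\beta u+c)$ span a dense subspace of $C[0,1]$. Indeed, suppose that a finite signed measure annihilates all of them. Expanding in powers of $e^c$ for very negative $c$ shows that it annihilates $e^{j\beta u}$ for every $j\ge1$. It is then zero, by the Weierstrass theorem.

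Consequently $\mathcal T$ vanishes on functions that are continuous in $u$ and step functions of $z$, and so on all continuous functions. The smallest class that contains the continuous functions and is closed under bounded pointwise limits consists of all bounded Borel functions. Hence $\mathcal T\equiv0$. ∎
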